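# WHICH POLYNOMIAL INEQUALITIES CAN BE SOLVED IN A BOUNDED NUMBER OF OPERATIONS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common interior point of two ellipsoids in $\mathbb R^n$, when there is one, can be found in $O(n^3)$ exact arithmetic operations and comparisons, however small the overlap. We also determine, in terms of the degree and convexity of each constraint, which strictly feasible polynomial systems can be solved in every dimension in a number of operations independent of their coefficients. The answer is the same whether or not radicals are allowed.

## 1. INTRODUCTION

Mayne, Polak and Heunis [1] showed that a modified Newton method solves

$$g^j(x)\le 0,\qquad j=1,\dots,m,\qquad x\in\mathbb R^n,\tag{1}$$

in finitely many iterations, provided that a constraint qualification holds and the iterates are bounded. The work depends on the data, and their test problems include a thin annulus and a narrow crescent. For linear inequalities more is true: elimination needs a number of operations bounded in terms of $m$ and $n$ alone. We ask which nonlinear inequalities have such a *direct method*. We assume strict feasibility, that is, $g^j(x)<0$ for all $j$ at some $x$. The feasible set then contains rational points, and the difficulty is to reach one at a cost that does not grow as the set becomes thin.

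Two scalar examples show what is involved. Let $g^j(x)=(x-c_j)^2-r_j$ for $j=1,2$. The minimizer of $\max\{g^1,g^2\}$ is $c_1$, $c_2$, or the root of the linear equation $g^1=g^2$, so three trials suffice. By contrast, solving $a\le x^2\le a+\delta$ for all $\delta>0$ means approximating $\sqrt a$ arbitrarily well. Here one would want to add square roots to the permitted operations.

We prove that arithmetic and comparisons give a direct method, in every dimension, for:

1. one quadratic inequality and any number of linear ones;
2. two convex quadratic inequalities and any number of linear ones;
3. one cubic inequality and one linear one.

Apart from its special cases, this list is complete. For every other prescription of degree bounds and convexity, there is a dimension in which no direct method exists, even if it may extract radicals and solve all equations up to a fixed degree. For example, one convex and one arbitrary quadratic inequality cannot be solved by radicals in $\mathbb R^9$. For two ellipsoids we obtain the operation count $O(n^3)$. All counts refer to exact real arithmetic, and we make no claim about bit length or numerical stability.

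Case 1 rests on the argument of Vavasis [2]. To our knowledge, cases 2 and 3, the $O(n^3)$ bound and the classification are new. The closest algorithmic results either decide feasibility without producing a point, as Barvinok's does [3], or have a cost that depends on an accuracy $\varepsilon$. Ye's method for a quadratic on a ball [4] has dependence $\log\log(1/\varepsilon)$, and Bienstock's method for several quadratics [5] is polynomial in $\log(1/\varepsilon)$. Applied to (1), they need $\varepsilon$ to shrink with the feasibility margin. Our algorithm uses the curve from the Perram–Wertheim overlap test [6] and a pattern of roots studied for $n=3$ by Wang, Wang and Kim [7].

On the negative side, Bajaj [8] applied Galois theory to exact optimizers. Systems with only irrational solutions are given in [9] (a cubic on a rectangle) and [10] (a convex sextic). Our counterexamples are obtained by relaxing families of similarly degenerate systems.

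The algorithm for two ellipsoids is stated in §2, and the positive results are proved in §3. The examples of §4 complete the classification. Three auxiliary results are left to the Appendix.

## 2. THE ALGORITHM

Let $P_d$, $d\ge1$, denote the polynomials of degree at most $d$. Let $C_d$, $d$ even, denote the convex ones among them. A *type* is a finite list of such classes, one for each $g^j$.

A *direct method* for a given type and dimension is a finite decision tree. It receives the coefficients of a strictly feasible system of that type and returns a solution of (1). It is *rational* if it uses only rational constants, $+,-,\times,\div$ and sign tests. It has *order $r$* if it may also use real constants and take the real and imaginary parts of the lexicographically ordered roots of:

- any equation $z^k=u+iv$, with $u,v$ already computed;
- any real polynomial of degree at most $r$ whose coefficients have been computed.

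Thus order 1 means solution by radicals.

Consider two ellipsoids with a common interior point:

$$g^j(x)=(x-c_j)^TA_j(x-c_j)-r_j,\qquad A_j\succ0,\quad r_j>0,\quad j=1,2.\tag{2}$$

For $t>0$ the minimizer of $tg^1+g^2$ is

$$x(t)\triangleq(tA_1+A_2)^{-1}(tA_1c_1+A_2c_2).$$

Denote the minimum value by $-\varphi(t)$. Then $\varphi(t)>0$, and

$$g^1(x(t))=-\varphi'(t),\qquad g^2(x(t))=t\varphi'(t)-\varphi(t).$$

Hence $x(t)$ is strictly feasible exactly when

$$0<t\varphi'(t)<\varphi(t).\tag{3}$$

We call $t>0$ *good* if (3) holds.

Write $\varphi=N/D$ in lowest terms, with $N=\sum N_it^i$ and $D=\sum D_it^i$. When the overlap is thin, $\varphi$ has two nearly equal zeros at which $\varphi'$ is small. We locate them with the symmetric functions

$$M_k\triangleq\sum_{\varphi(\zeta)=0}\frac1{\zeta^k\varphi'(\zeta)^2},\qquad
\hat\mu\triangleq\frac{M_0}{M_1},\qquad
\hat\kappa\triangleq\frac{2|M_0|\,\varphi(\hat\mu)^2}{\hat\mu^2},\tag{4}$$

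which can be computed without finding any zero. When the overlap is not thin, we search near the *scales*. These are the finite nonzero numbers among

$$D_i/D_{i+1},\qquad |N_i/N_{i+e}|^{1/e},\quad e=1,2,3.\tag{5}$$

Square and cube roots are carried symbolically. They are removed at the end by a fixed rational direct method for type $(C_2,C_2)$ in $\mathbb R^2$, which we call the *planar method*. We prove that it exists but do not list its formulas. If square and cube roots are permitted, it is not needed.

**Algorithm for Two Ellipsoids**

Parameters: a rational $\omega>1$ and an integer $L$, both absolute constants.

Data: the system (2).

Step 0: If $c_1=c_2$, return $c_1$.

Step 1: Compute $N$ and $D$.

Step 2: If $\hat\mu$ and $\hat\kappa$ are defined, test whether $\hat\mu(1+j\hat\kappa/16)$ is good, for each integer $|j|\le L$.

Step 3: Test whether $\alpha\omega^j$ is good, for each scale $\alpha$ and each integer $|j|\le L\lceil\log_2(n+1)\rceil$.

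Step 4: For one good $t$ so found, compute vectors $y_0,y_1,y_2$, rational in the data, such that $x(t)=y_0+ty_1+t^2y_2$.

Step 5: Apply the planar method to $g^j(y_0+Xy_1+Yy_2)$, $j=1,2$, and return the corresponding point. □

## 3. ANALYSIS

Call a rational function *admissible* if it equals $qS$, where

$$q(t)=(t-\mu)^2+\kappa\mu t,\qquad S(t)=s_\infty+\sum_i\frac{s_i}{t+a_i}.\tag{6}$$

Here $\mu>0$, $\kappa\ne0$, $s_\infty\ge0$, $s_i>0$, the $a_i\ge0$ are distinct, and the sum is not empty. The zeros of $S$ are simple and negative, and they interlace its poles. The constants in all $O(\cdot)$ terms of this section are absolute.

**Proposition 1**

There is an absolute $\kappa_0>0$ such that, if $\varphi$ is admissible and $|\kappa|\le\kappa_0$, then the quantities (4) are defined and

$$\hat\mu=\mu(1+O(\kappa)),\qquad\hat\kappa=|\kappa|(1+O(\kappa)).$$

**Proof**

Rescaling $t$ and $\varphi$, we may take $\mu=S(1)=1$. With $-b$ ranging over the zeros of $S$,

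$$\frac1{tS(t)}=c_\infty+\frac{c_0}t+\sum_b\frac{c_b}{t+b},\qquad c_\infty,c_0\ge0,\quad c_b=\frac{-1}{bS'(-b)}>0.$$

Setting $t=1$ gives $\sum c_b/(1+b)\le1$. Since $q(-b)\ge(1+b)^2/2$, we have

$$|\varphi'(-b)|^{-1}\le 2bc_b/(1+b)^2.$$

The zeros of $S$ therefore contribute at most 4 in modulus to each of $M_0$ and $M_1$.

The zeros of $q$ satisfy $z_1+z_2=2-\kappa$, $(z_1-z_2)^2=\kappa(\kappa-4)$ and $|z_i-1|^2=O(\kappa)$. On the disc $|z-1|\le1/4$ we have $|S(z)-1|\le1/3$. Hence, for $k=0,1$,

$$z^{-k}S(z)^{-2}=1+f_k(z-1)+O(|z-1|^2),\qquad f_k=O(1).$$

So $z_1$ and $z_2$ together contribute $(2+O(\kappa))/(\kappa(\kappa-4))$, and $M_k=-(1+O(\kappa))/(2\kappa)$. It follows that $\hat\mu=1+O(\kappa)$. Then $\varphi(\hat\mu)=\kappa(1+O(\kappa))$, which gives the estimate for $\hat\kappa$. □

**Proposition 2**

The constants $\omega$ and $L$ can be chosen so that, for every strictly feasible system (2) with $c_1\ne c_2$, at least one of the following holds:

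(a) Step 2 finds a good number.

(b) For some $t$ tested in Step 3, every number in $[t,\omega t]$ is good.

**Proof**

Choose affine coordinates in which $A_1=I$, $c_1=0$ and $A_2$ is diagonal. Minimizing one coordinate at a time and collecting equal poles gives

$$\varphi(t)=r_1t+\text{const}+\sum_{i=1}^k\frac{w_i}{t+a_i},\qquad\varphi(0)=r_2,$$

with $1\le k\le n$, $w_i>0$ and distinct $a_i>0$. Select a zero $-b_j$ in each of the $k-1$ gaps between the poles, and put

$$S(t)=r_1\prod_j(t+b_j)\Big/\prod_i(t+a_i).$$

By interlacing, $S$ has positive residues. The quotient $q=\varphi/S$ is a monic quadratic, positive on $[0,\infty)$. Thus $\varphi$ is admissible, with $s_\infty=0$ and $\kappa>0$.

Put $y=\log(t/\mu)$. Condition (3) says that $0<E<1$, where

$$E\triangleq\frac{t\varphi'}{\varphi}=1+h(y)-\sigma(y),\qquad
h\triangleq\frac{2\sinh y}{\kappa+2\cosh y-2},\qquad
\sigma\triangleq-\frac{tS'}S.$$

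The function $\sigma$ is the mean of the numbers $v_i=t/(t+a_i)$, with weights proportional to $s_i/(t+a_i)$. Its derivative in $y$ is the mean of $v_i(1-v_i)$ minus the variance of the $v_i$. Hence $0<\sigma<1$ and $|\sigma'|\le1/4$. There are two cases.

(i) $\kappa\le\kappa_0$. For $|y|\le\kappa/8$ we have $|h|\le1/3$ and $|\sigma(y)-\sigma(0)|\le1/32$. If $\sigma(0)\ge1/2$, it follows that $0<E<1$ for $0\le y\le\kappa/8$. Otherwise the same holds for $-\kappa/8\le y\le0$.

So there is a good interval with endpoint $\mu$ and length $(1+O(\kappa))\mu\kappa/8$. By Proposition 1, the grid of Step 2 has spacing $(1+O(\kappa))\mu\kappa/16$ and centre $\mu(1+O(\kappa))$. After decreasing $\kappa_0$ and taking $L$ large, we obtain (a).

(ii) $\kappa>\kappa_0$. The denominator of $h$ is at least $\min\{\kappa_0,2\}\cosh y$, so $dE/dy=O(1)$. Since $E\to0$ as $t\to0$ and $E\to1$ as $t\to\infty$, there is a $t^*$ at which $E=1/2$. For a suitable absolute $\omega$, the interval $[t^*/\omega,\omega t^*]$ is good.

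Let $\Gamma=8(n+1)^2$. The formula

$$E=\sum_{N(\zeta)=0}\frac t{t-\zeta}-\sum_{D(\zeta)=0}\frac t{t-\zeta}$$

has at most $2n+1$ terms. Each term is within $1/(\Gamma-1)$ of an integer unless $|\zeta|$ is within a factor $\Gamma$ of $t$. Hence $t^*$ is within a factor $\Gamma$ of some $|\zeta|$. By Proposition A1, it is within a factor $2n\Gamma^4$ of a scale. For large $L$, Step 3 therefore tests a number in $(t^*/\omega,t^*]$, which gives (b). □

To remove the radicals and to treat the other types, we pass to ordered fields. Let $K$ be an ordered field and $R$ its real closure. By Tarski's principle [11], first-order statements true over $\mathbb R$ are true over $R$. In each fixed degree and dimension, this applies to Propositions 1 and 2 and to inequality (10) of the Appendix.

Say that a type *descends* if the following holds for every $K$ and $n$: each system of that type with coefficients in $K$ that is strictly feasible over $R$ has a strictly feasible point in $K^n$. The next result is the standard compactness argument associated with A. Robinson [12].

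**Theorem 1**

A type that descends has a rational direct method in every dimension, and the method returns strictly feasible points.

**Proof**

Fix $n$, and let $c$ denote the vector of coefficients. We claim that there are finitely many rational maps over $\mathbb Q$ such that, for each strictly feasible system, one of them is defined at $c$ and gives a strictly feasible point. Testing them in turn is then the required method.

Suppose that no finite list works. The compactness theorem gives a strictly feasible system of the given type, over some real closed field, for which every such map fails. By Tarski's principle, this system is of the same type and strictly feasible over the real closure of $K=\mathbb Q(c)$. It therefore has a strictly feasible point in $K^n$. That point is the value of a rational map at $c$, a contradiction. □

Write $u\ll v$ if $k|u|<|v|$ for every positive integer $k$. Two nonzero elements are *comparable* if neither is $\ll$ the other. We use two elementary facts.

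- Every element of $R$ is bounded above by an element of $K$. Hence "small" and "large" parameters can be chosen in $K$.
- If $u>0$ is comparable to an element of $K$ and $\omega>1$ is rational, then $(u,\omega u)$ contains a rational multiple of that element.

**Proposition 3**

The types $(C_2,C_2,P_1,\dots,P_1)$ and $(P_2,P_1,\dots,P_1)$ descend.

**Proof**

First consider $(C_2,C_2)$. Adding a small multiple of $\|x\|^2$ to both functions, we may assume (2). We are done if $c_1=c_2$ or if $K$ contains a good number. Otherwise Proposition 2(b) gives a good $t$, comparable to no element of $K$, with $t^2\in K$ or $t^3\in K$.

If $t^2\in K$, then $x(t)$ lies on a line defined over $K$. On that line, after dividing by the leading coefficients, the first example of §1 gives a point over $K$. If $t^3\in K$, write $x(t)=y_0+ty_1+t^2y_2$ with $y_i\in K^n$ and apply Proposition A2.

Now admit linear constraints. Choose a bounded closed polyhedron $\Pi$ over $K$ that contains a strictly feasible point and on which all the linear $g^j$ are negative.

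For two convex quadratics, let $G$ be a face of $\Pi$ of least dimension that meets the convex set $U=\{g^1<0,\ g^2<0\}$. Since $U$ misses the relative boundary of $G$, we have $U\cap\operatorname{aff}G\subset G$. Apply the case just proved in $\operatorname{aff}G$.

For one arbitrary quadratic $g$, we follow [2]. Let $G$ be a face of least dimension containing a minimizer of $g$ on $\Pi$. This minimizer is stationary for $g$ on $\operatorname{aff}G$. The stationary points form an affine space over $K$ on which $g$ is constant. That space misses the relative boundary of the bounded face $G$, so it is a single point, which lies in $K^n$. □

**Proposition 4**

The type $(P_3,P_1)$ descends.

**Proof**

If the linear function is constant, replace it by a half-space over $K$ containing a strictly feasible point. We may then choose coordinates $(t,y)$ in which the system is $t>0$, $f<0$, where

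$$f=f_3(y)+y^T(A+tB)y+2b(t)^Ty+c(t).$$

Here $f_3$ is a cubic form, $\deg b\le2$ and $\deg c\le3$. By continuity, it suffices to find a point over $K$ with $t\ge0$ and $f<0$.

Such a point exists if $f_3\ne0$, or if $A$ or $B$ is not positive semidefinite: take $t=0$ or $t$ large, and then take $y$ large in a suitable direction over $K$. In the remaining case, add $\varepsilon(1+t)\|y\|^2$ to make $A,B\succ0$. The minimizing $y$ is now a rational function of $t$ over $K$. Simultaneous diagonalization over $R$ gives

$$\varphi_0(t)\triangleq\min_yf=\tilde c(t)-\sum_{i=1}^k\frac{w_i}{t+a_i},$$

with $k\ge0$, $\deg\tilde c\le3$, $w_i>0$ and distinct $a_i>0$. We are done if $\varphi_0(0)$ or the cubic coefficient of $\tilde c$ is negative. Otherwise we make both positive by adding $\varepsilon(1+t^3)$.

Now $\varphi_0$ has two positive zeros $z_1<z_2$. It also has a zero in each of the $k+1$ intervals into which the poles divide $(-\infty,0)$. This accounts for all $k+3$ zeros. Thus $\varphi=\varphi_0/t$ is admissible, with $q=(t-z_1)(t-z_2)$, $\mu=\sqrt{z_1z_2}$ and $\kappa<0$. We must show that $K$ meets $(z_1,z_2)$.

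If $\kappa\ll1$, Proposition 1 gives $q(\hat\mu)=\kappa\mu^2(1+O(\kappa))<0$, and $\hat\mu\in K$.

Otherwise $z_2/z_1$ exceeds a rational number greater than 1. Suppose that $K$ misses $(z_1,z_2)$. Then no element of $[z_1,z_2]$ is comparable to an element of $K$. By (10), each $a_i$ is comparable to an element of $K$, so $a_i\ll z_1$ or $a_i\gg z_2$. By interlacing, the same alternative holds for all the negative zeros, with at most one exception $-\beta$.

Assume that there is no exception, or that $\beta\le\mu$. Let $j$ be the number of zeros that are $\gg z_2$, and let $P$ be their product. The other zeros have modulus at most $z_2$. Their sum is comparable to $z_2$, because $\mu\le(z_1+z_2)/2$. Hence the elementary symmetric functions $e_j$ and $e_{j+1}$ of all the zeros are comparable to $P$ and $Pz_2$ respectively. Both lie in $K$, so $z_2$ is comparable to an element of $K$, a contradiction.

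If $\beta>\mu$, the same argument applied to the reciprocals of the zeros shows that $z_1$ is comparable to an element of $K$, again a contradiction. □

**Theorem 2**

Given two ellipsoids in $\mathbb R^n$ with a common interior point, the algorithm returns such a point after $O(n^3)$ arithmetic operations and comparisons.

**Proof**

The planar method exists by Theorem 1 and Proposition 3, and its cost is an absolute constant. Proposition 2 supplies a good $t$. The system in Step 5 is strictly feasible at $(t,t^2)$, so the algorithm is correct.

Let $Q_j$ be the symmetric matrix of order $n+1$ representing $g^j$. Then

$$\varphi(t)=-\det(tQ_1+Q_2)/\det(tA_1+A_2).$$

Since $Q_1$ and $A_1$ are invertible, both determinants are multiples of characteristic polynomials. Elimination to Hessenberg form computes these in $O(n^3)$ operations, and Euclid's algorithm gives $N$ and $D$. The number $M_k$ is the trace of multiplication by $D^2/(t^kN'^2)$ modulo $N$, so it also costs $O(n^3)$.

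For a candidate $t$, some power $\tau=t^e$ with $e\le3$ is known. Represent numbers as $u(t)$, with $\deg u<e$. Sums and products cost $O(1)$, and so do signs, by Sturm's method. To invert $u(t)\ne0$, remove from the square-free polynomial $T^e-\tau$ its common factor with $u$, and invert $u$ modulo the quotient. This also costs $O(1)$.

Thus each of the $O(n\log(n+1))$ tests costs $O(n)$, and Gaussian elimination performs Step 4 in $O(n^3)$ operations. □

## 4. EXAMPLES WITH NO DIRECT METHOD

Let $p$ be a monic real polynomial of degree $d\ge5$ with simple zeros, simple critical points and distinct critical values. These conditions are generic, so they are compatible with any possible number of real zeros. By a theorem of Hilbert [13, §4.4], $p(z)-\tau$ has Galois group $S_d$ over $\Omega(\tau)$. Here $\Omega\subset\mathbb C$ is any algebraically closed field containing the coefficients of $p$, and $\tau$ is transcendental over $\Omega$.

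Fix a real zero $\alpha_0$ of $p$. For small real $\tau$, let $\alpha=\alpha(\tau)$ be the nearby root of $p(z)=\tau$.

**Proposition 5**

Let $g_\tau$ be a system with coefficients in $\mathbb R(\tau)$. Let $\Xi$ be a real rational function that is not constant on the zeros of $p$, the value $\infty$ being allowed. Suppose that, for all small $\tau\neq0$:

(a) the set $\{x: g^j_\tau(x)\le\delta\text{ for all }j\}$ is compact for some $\delta>0$;

(b) $g_\tau$ is feasible, and a specified coordinate equals $\Xi(\alpha)$ at every feasible point.

Then no direct method of order $r<d$ solves all the strictly feasible systems $g^j_\tau-\delta\le0$ with $\tau\ne0$ and $\delta>0$ small.

**Proof**

Suppose that one does. Let $\Omega$ be the algebraic closure of the field generated by its constants and by the real coefficients occurring in $p$, $\Xi$ and $g_\tau$. This field is countable. Fix a small real $\tau$ transcendental over it, and put $K_0=\Omega(\tau)$ and $\xi=\Xi(\alpha)$.

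If $\xi\in K_0$, then $\Xi$ is a rational function of $p$, since $\alpha$ is transcendental over $\Omega$. It would then be constant on the zeros of $p$. So $\xi\notin K_0$. As $S_{d-1}$ is maximal in $S_d$, we get $K_0(\xi)=K_0(\alpha)$, and the Galois closure of this field has group $S_d$.

All computed quantities are semialgebraic in $\delta$. For small $\delta$ the method therefore follows one path, and the quantities are Puiseux series in $\delta$. Adjoin to $K_0(\delta)$, step by step, all roots of the equations solved on this path and of their conjugates. This gives a finite Galois extension $K_1$ of $K_0(\delta)$ inside the field of complex Puiseux series. Each step has an abelian group or a subgroup of a power of $S_r$ as its group. Hence every nonabelian composition factor of $G=\operatorname{Gal}(K_1/K_0(\delta))$ is a section, that is, a quotient of a subgroup, of $S_r$.

Give $K_1$ the valuation by order in $\delta$. Its residue field is Galois over $K_0$, and the Galois group is the quotient of the decomposition group by the inertia group [14, Ch. 5]. It is therefore a section of $G$.

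By (a) and (b), the specified coordinate of the output tends to $\xi$ as $\delta\to0$. So the residue field contains $\xi$. The simple group $A_d$ is then a section of $G$, hence of one of its composition factors, and hence of $S_r$. This is impossible for $r<d$. □

**Example 1: type $(C_2,P_2)$**

Let all zeros of $p$ be real, and let the largest be $\alpha_0>0$. Choose $\rho$ between the two largest zeros. The unknowns are real polynomials $u,v$ of degree less than $d$ with $v(\alpha_0)=1$, so $n=2d-1$. Put

$$g^1=\sum_{p(z)=\tau}\big[u(z)^2+(\rho-z)v(z)^2\big],\qquad
g^2=-\sum_{p(z)=\tau}z\big[u(z)^2+(\rho-z)v(z)^2\big].$$

The coefficients are polynomials in $\tau$. The Hessian of $g^1$ is positive definite at $\tau=0$, and hence for small $\tau$. This gives (a).

The function $\alpha g^1+g^2$ is nonnegative. It vanishes exactly when $u$ and $v$ vanish at all roots other than $\alpha$. Such a pair is feasible exactly when $u(\alpha)^2=(\alpha-\rho)v(\alpha)^2$, so feasible points exist. At each of them $v=\xi\,(p(z)-\tau)/(z-\alpha)$, and the normalization gives the leading coefficient $\xi=(\alpha-\alpha_0)/\tau$.

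Thus (b) holds with $\Xi(z)=(z-\alpha_0)/p(z)$. This function is finite at $\alpha_0$ and infinite at the other zeros of $p$.

In the remaining examples $d=2k+1$, the only real zero of $p$ is $\alpha_0$, and $\beta_1,\dots,\beta_k$ are its zeros in the upper half-plane. Examples 2 and 3 use a pair of variables $\lambda=(s,t)$ in the wedge $W=\{|t|\le s+1/4\}$. For $\chi\in\{0,1\}$, put

$$f(\lambda,x)=\chi(s^2+t^2)+a(\lambda)+\sum_{\nu=1}^{7k}w_\nu\big(\ell_\nu(\lambda)x_\nu^2-2x_\nu\big),\tag{7}$$

where $a$ and the $\ell_\nu$ are affine. Completing squares gives

$$f=\Phi(\lambda)+\sum_\nu w_\nu\ell_\nu\Big(x_\nu-\frac1{\ell_\nu}\Big)^2,\qquad
\Phi\triangleq\chi(s^2+t^2)+a-\sum_\nu\frac{w_\nu}{\ell_\nu}.\tag{8}$$

Proposition A3 provides fixed $\ell_\nu\ge1/2$ on $W$, together with $a$ and $w_\nu>0$ rational in $\tau$, such that

$$\Phi(\lambda^*)=0,\qquad\nabla\Phi(\lambda^*)=0.\tag{9}$$

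Here $\lambda^*=\Lambda(\alpha)$ is close to $(1,0)$, $\Lambda$ is a polynomial map, and $\Xi=1/(\ell_1\circ\Lambda)$ is not constant on the zeros of $p$. Put $x^*_\nu=1/\ell_\nu(\lambda^*)$, so that $x_1^*=\Xi(\alpha)$.

**Example 2: type $(P_3,P_1,P_1)$**

Take $\chi=1$ and the system $f\le0$, $t-s\le0$, $-t-s\le0$. By Proposition A3, $\Phi$ is strongly convex on $W$. Then (8) and (9) give (a) with $\delta=1/4$. They also show that $(\lambda^*,x^*)$ is the only feasible point, which gives (b).

**Example 3: type $(C_2,C_2,C_2)$**

Take $\chi=0$. Let $g^1,g^2,g^3$ be the functions $f(\lambda,\cdot)$ at the vertices of a fixed triangle in $W$ with $(1,0)$ in its interior. Their Hessians are positive definite, so (a) holds.

By (8) and (9), the affine function $f(\cdot,x^*)$ has zero value and gradient at $\lambda^*$. It therefore vanishes identically, and $x^*$ is feasible. Conversely, every feasible $x$ satisfies $f(\lambda^*,x)\le0$, which forces $x=x^*$. This gives (b).

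**Example 4: type $(C_4)$**

Let $n=2k$. By interpolation, choose a polynomial map $\Lambda:\mathbb C\to\mathbb C^n$ with real coefficients such that $\Lambda(\alpha_0)=0$ and $\Lambda(\beta_j)=e_{2j-1}+ie_{2j}$, where $e_1,\dots,e_n$ are the unit vectors. The images of the $d$ zeros of $p$ are affinely independent. The following quadratics vanish at all of them:

$$h_0=\sum_ix_i^2,\qquad h_{2j-1}=x_{2j-1}^2-x_{2j-1},\qquad h_{2j}=x_{2j-1}x_{2j}-x_{2j}.$$

Obtain $h_{i,\tau}$ from $h_i$ by subtracting its affine interpolant at the points $\Lambda(z)$ with $p(z)=\tau$. By symmetry in the roots, the interpolant has coefficients in $\mathbb R(\tau)$, and these tend to zero with $\tau$. Put

$$g_\tau=h_{0,\tau}^2+\varepsilon\sum_{i=1}^nh_{i,\tau}^2.$$

For some constant $C$ we have $\nabla^2g_0\succeq\big(4\|x\|^2+\varepsilon(1-C\|x\|^2)\big)I$. Fix $\varepsilon>0$ so small that this is at least $\varepsilon(1+\|x\|^2)I$. As $\tau\to0$, the norm of $\nabla^2(g_\tau-g_0)$ is $o(1)(1+\|x\|^2)$, uniformly in $x$.

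Hence $g_\tau$ is strongly convex for small $\tau$. It is nonnegative and vanishes at $\Lambda(\alpha)$. So (a) and (b) hold, with $\Xi$ the first component of $\Lambda$.

We can now state the classification.

**Theorem 3**

For any type, the following statements about its strictly feasible systems are equivalent.

(i) There is a rational direct method in every dimension.

(ii) For some $r$, there is a direct method of order $r$ in every dimension.

(iii) The type is $(P_3)$ or $(P_3,P_1)$, or deleting all its entries $P_1$ leaves nothing, $(C_2)$, $(P_2)$ or $(C_2,C_2)$.

**Proof**

An unused constraint can be filled with the constant $-1$. Thus (iii) implies (i), by Theorem 1 and Propositions 3 and 4. Clearly (i) implies (ii).

Suppose that (iii) fails. Then the type has at least one of the following:

- an entry of degree at least four;
- at least three nonlinear entries;
- two nonlinear entries that are not both $C_2$;
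- an entry $P_3$ and two entries $P_1$.

It accordingly includes the systems of Example 4, 3, 1 or 2. Given $r$, choose an odd $d>\max\{r,4\}$. Proposition 5 shows that (ii) fails. □

With $d=5$, Examples 1–4 exclude solution by radicals in dimensions 9, 16, 14 and 4 respectively. The relaxed systems of Examples 3 and 4 are convex and strictly feasible, and they have compact level sets. They therefore satisfy the hypotheses under which the algorithm of [1] terminates. Each of them is solved in finitely many operations, but no modification of that algorithm using arithmetic and radicals can bound the number uniformly.

## REFERENCES

1. D. Q. Mayne, E. Polak and A. J. Heunis, "Solving Nonlinear Inequalities in a Finite Number of Iterations", Memorandum UCB/ERL M79/12, University of California, Berkeley, 1979.
2. S. A. Vavasis, "Quadratic Programming is in NP", Information Processing Letters, Vol. 36, pp. 73–77, 1990.
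3. A. I. Barvinok, "Feasibility Testing for Systems of Real Quadratic Equations", Discrete and Computational Geometry, Vol. 10, pp. 1–13, 1993.
4. Y. Ye, "A New Complexity Result on Minimization of a Quadratic Function with a Sphere Constraint", in Recent Advances in Global Optimization, Princeton University Press, 1992.
5. D. Bienstock, "A Note on Polynomial Solvability of the CDT Problem", arXiv:1406.6429.
6. J. W. Perram and M. S. Wertheim, "Statistical Mechanics of Hard Ellipsoids. I. Overlap Algorithm and the Contact Function", Journal of Computational Physics, Vol. 58, pp. 409–416, 1985.
7. W. Wang, J. Wang and M.-S. Kim, "An Algebraic Condition for the Separation of Two Ellipsoids", Computer Aided Geometric Design, Vol. 18, pp. 531–539, 2001.
8. C. Bajaj, "The Algebraic Degree of Geometric Optimization Problems", Discrete and Computational Geometry, Vol. 3, pp. 177–191, 1988.
9. D. Bienstock, A. Del Pia and R. Hildebrand, "Complexity, Exactness, and Rationality in Polynomial Optimization", arXiv:2011.08347.
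10. L. Slot, D. Steurer and M. Wiedmer, "Hesse's Redemption: Efficient Convex Polynomial Programming", arXiv:2511.03440.
11. J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
12. A. Robinson, Introduction to Model Theory and to the Metamathematics of Algebra, North-Holland, 1963.
13. J.-P. Serre, Topics in Galois Theory, Jones and Bartlett, 1992.
14. A. J. Engler and A. Prestel, Valued Fields, Springer, 2005.

## APPENDIX

The first result adapts the classical Newton polygon estimate for the moduli of roots.

**Proposition A1**

In the setting of Proposition 2, with $\Gamma=8(n+1)^2$, the modulus of every zero or pole of $\varphi$ is within a factor $2n\Gamma^3$ of a scale.

**Proof**

Let $e_i$ be the elementary symmetric functions of $a_1\ge\dots\ge a_k>0$. Comparing monomials gives $ie_i\ge a_ie_{i-1}$ and $e_i\le(a_i+\dots+a_k)e_{i-1}$. Thus

$$a_i/k\le e_i/e_{i-1}\le ka_i,\tag{10}$$

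so the modulus of each pole is within a factor $n$ of a scale.

Let $R_1\le\dots\le R_l$, with $l\le n+1$, be the moduli of the zeros. Call $i$ a *break* if $i\in\{0,l\}$ or $R_{i+1}\ge\Gamma R_i$. At a break,

$$|N_i/N_l|=R_{i+1}\cdots R_l(1+\theta),\qquad|\theta|\le\sum_{j\ge1}(l^2/\Gamma)^j\le1/7.$$

Indeed, at most $l^{2j}$ terms of the symmetric function arise by exchanging $j$ large zeros for small ones, and each is smaller than the main term by a factor of at least $\Gamma^j$.

Let $i<i+e$ be consecutive breaks. If $e\le3$, the scale $|N_i/N_{i+e}|^{1/e}$ is within a factor $2\Gamma^2$ of each of $R_{i+1},\dots,R_{i+e}$.

If $e\ge4$, each of these moduli belongs to a run of four consecutive ones, all within a factor $\Gamma^3$ of each other. At least two of the four come from zeros of $S$, and a pole lies between those zeros. Now apply (10). □

**Proposition A2**

Let $t\in R$ be positive and comparable to no element of $K$, with $t^3\in K$. Finitely many convex quadratics over $K$ that are all negative at $(t,t^2)$ are all negative at some point of $K^2$.

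**Proof**

Assign class $i$ (mod 3) to the nonzero elements of $Kt^i$. Elements of different classes are not comparable. Write one of the quadratics as

$$c_0+c_1X+c_2Y+aX^2+2bXY+cY^2,\qquad a,c\ge0,\quad b^2\le ac.$$

If $at^2$ and $ct^4$ are both nonzero, they have different classes. So the quadratic part at $(t,t^2)$ is at least $(at^2+ct^4)/2$. Among the three terms $c_0,c_1t,c_2t^2$, one therefore equals $-M<0$ and the other two are $\ll M$. Moreover,

$$at^2+ct^4\le3M.\tag{11}$$

For all the quadratics, collect the nonzero ratios $|\text{other term}|/M$. Include also one number $\beta/t$ with $\beta\in K$ and $0<\beta<t$. All these numbers are $\ll1$ and have class 1 or 2. Let $\theta$ be the largest. Let $\theta'$ be the largest among $\theta^2$ and those collected numbers that have the class of $\theta^2$. Then $\theta^2\le\theta'\ll\theta$.

Exactly one coordinate of $(t,t^2)$ is brought into $K$ by multiplication by $\theta$. Multiply it by $4\theta$, and multiply the other by $400\theta'$. The new point lies in $K^2$. Let $T_0$ be the modulus of the constant term, and let $T$ and $T'$ be the original moduli of the linear terms in these two coordinates, respectively.

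- If $T_0=M$, the other two terms decrease in modulus.
- If $T=M$, then $T_0\le\theta M$. The new ratio of the constant term to the dominant term is at most $1/4$, and the other ratio decreases.
- If $T'=M$, then $T_0/M$ is zero or has the class of $\theta^2$, so $T_0\le\theta'M$. Also $T\le\theta M$. The new ratios are at most $1/400$ and $1/100$.

In every case the negative term remains at least four times as large as each of the others, and its modulus is at least $400\theta^2M$. The affine part is therefore at most $-200\theta^2M$. By (11), the quadratic part is at most $2(4\theta)^2\cdot3M=96\theta^2M$. Their sum is negative. □

**Proposition A3**

Let $p$ be as in Examples 2 and 3, and let $\chi\in\{0,1\}$. There are a real polynomial map $\Lambda$ with $\Lambda(\alpha_0)=(1,0)$, affine functions $\ell_\nu\ge1/2$ on $W$, and $a,w_\nu$ depending rationally on $\tau$, with the following properties.

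- The function $\ell_1\circ\Lambda$ is not constant on the zeros of $p$.
- For small $\tau$, all $w_\nu$ are positive and (9) holds.
- For small $\tau$ and $\chi=1$, $\Phi$ is strongly convex on $W$.

**Proof**

By interpolation, choose $\Lambda$ so that also $\Lambda(\beta_j)=\lambda_j\triangleq(-j,i)$. Index $\nu$ by pairs $(j,h)$, with $1\le j\le k$ and $0\le h\le6$. For $0<\eta\le1/4$ and $\theta_h=2\pi h/7$, put

$$\ell_{jh}=s+j+\eta\cos\theta_h+\eta t\sin\theta_h,\qquad w_{jh}=\sqrt\eta+u_{jh},\qquad\sum_hu_{jh}=0.$$

Then $\ell_{jh}\ge1/2$ on $W$, while $\ell_{jh}(\lambda_j)=\eta e^{i\theta_h}$. This gives the first property.

We require $\Phi$ and $\nabla\Phi$ to vanish at $\Lambda(z)$ for *every* root of $p(z)=\tau$. This is a system of $3d$ real linear equations in the $3+6k=3d$ unknowns $a,u$.

First let $\tau=0$, and let $\eta\to0$ with $k$ fixed. Put $U_{jl}=\sum_hu_{jh}e^{-il\theta_h}$. The value and the two partial derivatives of $\sum_hw_{jh}/\ell_{jh}$ at $\lambda_j$ are

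$$\eta^{-1}U_{j1},\qquad-\eta^{-2}U_{j2},\qquad-\eta^{-1}(U_{j1}-U_{j3})/(2i).$$

By Fourier inversion, these formulas define a real-linear bijection $B_\eta$ from the space of the $u$ onto $\mathbb C^{3k}$, with $\|B_\eta^{-1}\|=O(\eta)$.

Each $1/\ell_{jh}$ and its derivatives are $O(1)$ at $(1,0)$ and at $\lambda_{j'}$ for $j'\ne j$. Use the three equations at $(1,0)$ to eliminate $a$. The remaining equations take the form

$$(B_\eta+O(1))u=O(1).$$

For small $\eta$ they have a unique solution, and $u=O(\eta)$. Hence $0<w_{jh}<2\sqrt\eta$. The Hessians of the $1/\ell_{jh}$ are uniformly bounded on $W$. So, if $\eta$ is small and $\chi=1$, these bounds on the weights give $\nabla^2\Phi\succeq I$ on $W$.

Fix such an $\eta$. For small $\tau$, the Vandermonde matrix of the roots is invertible, so our requirements are equivalent to

$$\sum_{p(z)=\tau}z^l\,\Psi(\Lambda(z))=0,\qquad0\le l<d,\quad\Psi\in\{\Phi,\partial_s\Phi,\partial_t\Phi\}.$$

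By symmetry in the roots, this linear system has coefficients in $\mathbb R(\tau)$. They are regular at $\tau=0$, where the system is nonsingular. Its solution is therefore rational in $\tau$ and continuous at $0$, and the strict bounds on the weights persist. The root $z=\alpha$ gives (9). □
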